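# Stability and Generalization Analysis of Decentralized SGD: Exact Low-Noise Rates on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) trains a model on $m$ agents that hold $n$ examples each and communicate with their neighbors. For convex and smooth losses, Zeng and Lei (2025) bounded its on-average model stability through the spectral gap $1-\lambda$, and deduced a low-noise risk of order $1/(mn)$ after order $mn/(1-\lambda)$ rounds. We sharpen their stability bound and determine the low-noise rate up to absolute constants. On any network, including directed and time-varying ones, the best risk that $T$ rounds of D-SGD with nonexpansive steps can guarantee is of order $1/(1+\mathcal N_T)$. Here $\mathcal N_T$ is the expected number of distinct examples collected by one random walker. On every connected undirected graph, $O(mn+m^2)$ rounds with a common constant step size give the rate $1/(mn)$. This is optimal on the ring, where the previous bound was $m^3n$. We also prove a fast rate for the last iterate. The analysis uses the stability of each agent with respect to its own data and needs no bound on the consensus error.

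## 1. Introduction

When data are spread over many devices, it is often preferable to train without a central server. In D-SGD, each agent averages its model with those of its neighbors and takes a stochastic gradient step on its own data (Lian et al., 2017). The agents hope to predict as well as a learner who holds all $N=mn$ examples. How many rounds this takes depends on the network.

Zeng and Lei (2025), cited below as [ZL], studied this question for convex and smooth losses without assuming bounded gradients. Their main theorem bounds the stability of D-SGD by the gradients along its trajectory. From it they derive the fast rate $1/N$ in the low-noise case after order $N/(1-\lambda)$ rounds. On a ring, this is $m^2$ times the number of rounds needed on the complete graph. They give no lower bound, so it was unclear whether the spectral gap describes the true cost of decentralization.

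We show that it does not, and we identify the quantity that does.

- **Sharper stability.** The bound of [ZL] contains the factor $\frac1m+\frac{L\eta}{(1-\lambda)^2}$ and requires $L\eta\lesssim1-\lambda$. For every symmetric mixing matrix we reduce this factor, and we replace the step size condition by one that involves only the smallest eigenvalue (Theorem 5.1). With sufficient self-weights the factor is $1/m$ (Theorem 4.1).
- **The exact low-noise rate.** Our main result is an excess risk bound of order $LD^2/\mathcal N_T+D\sqrt{LR^*/\mathcal N_T}$ on an arbitrary network. Here $R^*$ is the optimal risk and $D$ bounds the norm of a minimizer. A lower bound matches the first term on every network (Theorem 4.5).
- **An additive network cost.** On a lazy symmetric network, a common constant step size attains the fast rate in $O(N+H)$ rounds, where $H\le m/(1-\lambda)$ is a hitting time (Corollary 5.5 and Table 1). The last iterate attains it in $O(N\log(2N)+m/(1-\lambda))$ rounds (Theorem 5.7).

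Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat general and symmetric networks. Section 6 concludes, and the appendices contain the proofs.

## 2. Related Work

### 2.1. Algorithmic Stability

Bousquet and Elisseeff (2002) derived generalization bounds from uniform stability, and Hardt et al. (2016) applied this approach to SGD. Lei and Ying (2020) introduced on-average model stability. Combined with the self-bounding property of smooth losses (Srebro et al., 2010), it gives fast low-noise rates on a single machine. Koren et al. (2022) analyzed with-replacement SGD by weighting iterates according to the chance that the sampled example is fresh. Our step sizes in Section 4 are a network counterpart of that idea. Last-iterate optimization bounds for low-noise SGD are due to Attia et al. (2025) and Schliserman and Koren (2026).

### 2.2. Decentralized SGD

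Stability bounds for decentralized gradient methods were developed by Richards and Rebeschini (2020), Sun et al. (2021), Zhu et al. (2022), and Taheri and Thrampoulidis (2023). Le Bars et al. (2024) obtained a topology-free generalization gap for Lipschitz losses. The closest work is [ZL]. Later papers consider high-probability bounds (Wang et al., 2026a), Markov sampling (Wang et al., 2026b) and push-sum (Liang et al., 2026). To our knowledge, none improves the low-noise guarantee of [ZL].

In optimization, Vogels et al. (2022) and Takezawa et al. (2026) showed that the whole spectrum of the mixing matrix matters. Their gap-free guarantees assume identical local objectives. They do not cover the reuse of finite local samples, which is the source of the network cost studied here.

## 3. Problem Setup

Agent $j\in[m]$ holds $S_j=(z_{1j},\dots,z_{nj})$. As in [ZL], all $N=mn$ examples are independent draws from one distribution. The population risk and the local empirical risks are
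$$R(\theta)=\mathbb E_z\ell(\theta;z),\qquad R_{S_j}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_{ij}).$$

**Assumption 3.1.** Each $\ell(\cdot;z)$ is nonnegative, convex and $L$-smooth on $\mathbb R^d$. The risk has a minimizer $\theta^*$ with $\|\theta^*\|\le D$ and $R^*:=R(\theta^*)<\infty$.

This assumption is in force throughout. We put $\sigma^2=\mathbb E\|\nabla\ell(\theta^*;z)\|^2$, so that $\sigma^2\le2LR^*$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.1. Decentralized SGD

Let $W_0,\dots,W_{T-1}$ be deterministic row-stochastic matrices. Starting from $\theta_k^0=0$, D-SGD performs the updates
$$\theta_k^{t+1}=\sum_{l=1}^mW_t(k,l)\,\theta_l^t-\eta_{t,k}\nabla\ell(\theta_k^t;z_{I_k^t,k}),\tag{3.1}$$
where the indices $I_k^t$ are independent and uniform on $[n]$. Step sizes are nonnegative and, unless stated otherwise, deterministic. We call them *common* if $\eta_{t,k}=\eta_t$. A matrix is *lazy* if its diagonal entries are at least $1/2$.

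We write $\Phi_{t,s}=W_{t-1}\cdots W_s$, with $\Phi_{t,t}=I$, and $\bar\theta^t=\frac1m\sum_k\theta_k^t$. By *weights* we mean a deterministic probability vector $w$ on $\{0,\dots,T\}\times[m]$. The corresponding output is $\hat\theta_w=\sum_{t,j}w_{t,j}\theta_j^t$.

### 3.2. Stability and Generalization

Let $\theta_k^{t,ij}$ be the iterates obtained with the same indices after replacing $z_{ij}$ by an independent copy $\tilde z_{ij}$. Define
$$r_{t,j}=\mathbb ER_{S_j}(\theta_j^t),\qquad g_{t,ij}=\big(\mathbb E\|\nabla\ell(\theta_j^t;z_{ij})\|^2\big)^{1/2}.$$
The self-bounding property gives
$$\frac1n\sum_ig_{t,ij}^2\le2Lr_{t,j}.\tag{3.2}$$

Consider a fixed symmetric $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$, and let $\lambda=\max\{\lambda_2^2,\lambda_m^2\}<1$. Theorem 4.1 of [ZL] states that common nonincreasing step sizes with $L\eta_t\lesssim1-\lambda$ satisfy
$$\frac1N\sum_{i,j}\mathbb E\|\bar\theta^T-\bar\theta^{T,ij}\|^2\lesssim\frac1{N^2}\sum_{i,j}\sum_{t<T}\chi_t\eta_t^2g_{t,ij}^2+\frac1{N^3}\sum_{i,j}\Big(\sum_{t<T}\eta_tg_{t,ij}\Big)^2\tag{3.3}$$
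with $\chi_t=\frac1m+\frac{L\eta_t}{(1-\lambda)^2}$. We will lower $\chi_t$. We will also control a second quantity, which leads to the sharp risk bounds.

**Definition 3.2** (Owner stability). The owner stability of agent $j$ at time $t$ is given by
$$\epsilon_{t,j}^2=\frac1n\sum_{i=1}^n\mathbb E\|\theta_j^t-\theta_j^{t,ij}\|^2 .$$

The next lemma applies the argument of Lei and Ying (2020) to one agent at a time. It is proved in Appendix A.

**Lemma 3.3.** *For all weights $w$,*
$$\sqrt{\mathbb ER(\hat\theta_w)}\le\Big(\sum_{t,j}w_{t,j}\mathbb ER(\theta_j^t)\Big)^{1/2}\le\Big(\sum_{t,j}w_{t,j}r_{t,j}\Big)^{1/2}+\Big(\frac L2\sum_{t,j}w_{t,j}\epsilon_{t,j}^2\Big)^{1/2}.$$

## 4. General Networks

In this section the matrices $W_t$ are arbitrary. The network may be directed, time-varying or disconnected. The proofs are in Appendix B.

### 4.1. Stability Analysis

**Theorem 4.1** (Stability bound). *Suppose $L\eta_{s,k}\le2W_s(k,k)$ for all $s,k$. Fix $t,i,j$ and a probability vector $\pi$ on $[m]$, and let $\phi_s=\sum_k\pi_k\Phi_{t,s+1}(k,j)$. Then*
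$$\mathbb E\Big\|\sum_k\pi_k(\theta_k^t-\theta_k^{t,ij})\Big\|^2\le\frac8n\sum_{s<t}\phi_s^2\eta_{s,j}^2g_{s,ij}^2+\frac8{n^2}\Big(\sum_{s<t}\phi_s\eta_{s,j}g_{s,ij}\Big)^2 .$$
*In particular, for doubly stochastic matrices and common step sizes, (3.3) holds with $\chi_t=1/m$.*

*Remark* 4.2. The proof takes the agentwise contraction of Le Bars et al. (2024) and adds a martingale decomposition to reach the second moment. The important case for us is that of $\pi$ concentrated at $j$. It shows that owner stability depends on the network only through the return probabilities $\Phi_{t,s+1}(j,j)$.

### 4.2. Convergence Analysis

We measure the training error of each local model on its own data.

**Lemma 4.3** (Optimization error). *Suppose $L\eta_{t,j}\le aW_t(j,j)$ for all $t,j$, where $a\in(0,1)$. Then, for all $\tau\le T$ and $k\in[m]$,*
$$\sum_{t<\tau}\sum_j\Phi_{\tau,t+1}(k,j)\,\eta_{t,j}\big((1-a)r_{t,j}-R^*\big)\le\frac{D^2}2 .$$

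### 4.3. Excess Risk Analysis

**Definition 4.4** (Effective sample size). A walker started at $(\tau,k)$ begins at agent $k$ and goes through the rounds $t=\tau-1,\dots,0$. In round $t$ it moves from its current agent $j$ to agent $l$ with probability $W_t(j,l)$, independently of the data and the indices. If it stays at $j$, it *collects* the pair $(I_j^t,j)$. Let $\mathcal N_{\tau,k}$ be the expected number of distinct pairs it collects, and set
$$\mathcal N_T=\max_{\tau\le T,\ k\in[m]}\mathcal N_{\tau,k}.$$

Clearly $\mathcal N_T\le\min\{T,N\}$. Our main result says that D-SGD behaves like a learner with $\mathcal N_T$ examples.

**Theorem 4.5** (Exact low-noise rate). *Let $W_0,\dots,W_{T-1}$ be any row-stochastic matrices with $\mathcal N_T>0$.*

*(a) For each $a\in(0,1/8]$ there are step sizes $\eta_{t,k}\le aW_t(k,k)/L$ and weights $w$, depending only on $a,L,n$ and the matrices, such that every problem satisfies*
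$$\mathbb ER(\hat\theta_w)-R^*\le20aR^*+\frac{7LD^2}{2a\mathcal N_T}.$$
*A suitable choice of $a$ gives*
$$\mathbb ER(\hat\theta_w)-R^*\le\frac{28LD^2}{\mathcal N_T}+17D\sqrt{\frac{LR^*}{\mathcal N_T}}.$$

*(b) For each $C\ge1$ there is a least-squares problem in dimension $\lfloor2\mathcal N_T\rfloor+1$, with $R^*=0$, on which*
$$\mathbb ER(\hat\theta_w)\ge\frac{LD^2}{8C(2\mathcal N_T+1)}$$
*for all weights $w$ and all step sizes $\eta_{t,k}\le CW_t(k,k)/L$. Here the step sizes may depend on the data.*

The initial point has excess risk at most $LD^2/2$. Hence, over problems with $R^*\lesssim LD^2/(1+\mathcal N_T)$ and step sizes as in Theorem 4.1, the best worst-case excess risk is of order $LD^2/(1+\mathcal N_T)$.

*Remark* 4.6 (Novelty). The analysis of [ZL] evaluates the network average on all local datasets, so it must pay for disagreement between agents. We evaluate each local model on its owner's data and average only after passing to the population risk, which all agents share.

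It then remains to make the total step size in Lemma 4.3 large while keeping owner stability small. We take $\eta_{t,j}$ proportional to $W_t(j,j)$ times the probability that a walker started at $(t,j)$ never collects a given example of agent $j$. A single last-exit identity shows that the total step size is proportional to $\mathcal N_T$ and that the influence of each example on its owner is bounded. We then switch off a set of steps that carries at most half of the total. This pruning is in the spirit of the Martin capacity bound of Benjamini et al. (1995).

*Remark* 4.7 (Illustration). On the directed ring with $W(k,k)=W(k,k+1)=1/2$, a lap takes $2m$ rounds on average and collects each example with probability $1/(n+1)$. Thus $\mathcal N_T\asymp\min\{T,N\}$, the largest order possible. On the lazy undirected ring the walker visits order $\min\{\sqrt T,m\}$ agents, so $\mathcal N_T\lesssim n\sqrt T$. These networks have spectral gaps of the same order, but different learning rates when $n\ll m$.

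## 5. Symmetric Networks

The schedule in Theorem 4.5 depends on the agent and is limited by the self-weights. We now return to the setting of [ZL]: a fixed symmetric $W$ with $\lambda<1$, common step sizes, and no condition on the diagonal. The proofs are in Appendix C.

Let $v_1=\mathbf 1/\sqrt m,v_2,\dots,v_m$ be orthonormal eigenvectors of $W$, and let $q_l=1-\lambda_l^2$. Define
$$\omega=\frac{1+\lambda_m}2,\qquad G=\max_j\sum_{l\ge1}\frac{v_l(j)^2}{q_l+1/T},\qquad H=m\max_j\sum_{l\ge2}\frac{v_l(j)^2}{q_l},\qquad\kappa=\frac1\omega+\frac Gn .$$
For the random walk with transition matrix $W^2$, the number $G$ measures returns within $T$ steps, and $H$ is the largest mean hitting time from a uniform start. The definitions give
$$\omega\ge\frac{1-\lambda}4,\qquad G\le\frac{T+H}m,\qquad H\le\frac m{1-\lambda}.\tag{5.1}$$
Lazy matrices have $\omega\ge1/2$. Finally, for $b>0$ let
$$\chi(b)=\frac1m+\max_j\sum_{l\ge2}v_l(j)^2\,\frac b{b+q_l}\Big(1+\frac1{n(q_l+1/T)}\Big).$$

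### 5.1. Stability Analysis

**Theorem 5.1** (Stability bound). *Let the step sizes be common and nonincreasing, with $0<L\eta_t\le\omega$.*

*(a) Inequality (3.3) holds with $\chi_t=\chi(L\eta_t)$.*

*(b) If $\eta_t=\eta$, then every agent $j$ satisfies*
$$\sum_{t<T}\epsilon_{t,j}^2\lesssim\eta^2\kappa^2\sum_{t<T}\frac1n\sum_ig_{t,ij}^2 .$$

*Remark* 5.2 (Comparison). Since $q_l\ge1-\lambda$ for $l\ge2$,
$$\chi(b)\le\frac1m+\frac b{b+1-\lambda}\Big(1+\frac1{n(1-\lambda)}\Big)\le\frac1m+\frac{2b}{(1-\lambda)^2}.$$
The right-hand side is the factor of [ZL], up to a constant. When $n\ge1/(1-\lambda)$, their term $L\eta_t/(1-\lambda)^2$ improves to order $\min\{1,L\eta_t/(1-\lambda)\}$ or less.

Their step size condition implies $L\eta_t\le1-\sqrt\lambda\le2\omega$, so ours contains it up to a factor of two. On a lazy ring we allow $\eta_t=1/(2L)$, whereas they need $\eta_t\lesssim1/(Lm^2)$.

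### 5.2. Convergence Analysis

We center the loss at the minimizer by setting
$$B(\theta;z)=\ell(\theta;z)-\ell(\theta^*;z)-\langle\nabla\ell(\theta^*;z),\theta-\theta^*\rangle .$$
This function is nonnegative, convex and $L$-smooth, and $\mathbb E_zB(\theta;z)=R(\theta)-R^*$.

**Lemma 5.3** (Optimization error). *For a constant step size with $0<L\eta\le\omega$,*
$$\mathcal B:=\frac1{NT}\sum_{t<T}\sum_{i,j}\mathbb EB(\theta_j^t;z_{ij})\lesssim\frac{D^2}{\eta T}+\eta\sigma^2\Big(\chi(L\eta)+\frac TN\Big).$$

### 5.3. Excess Risk Analysis

Let $\hat\theta=\frac1T\sum_{t<T}\bar\theta^t$.

**Theorem 5.4** (Excess risk). *For a constant step size with $0<L\eta\kappa\le1$,*
$$\mathbb ER(\hat\theta)-R^*\lesssim\frac{D^2}{\eta T}+\eta\sigma^2\Big(\chi(L\eta)+\frac TN+L\eta\kappa^2\Big)\lesssim\frac{D^2}{\eta T}+\eta\kappa\sigma^2 .\tag{5.2}$$

**Corollary 5.5.** *(a) If $\eta=\min\{1/(L\kappa),D/(\sigma\sqrt{\kappa T})\}$, then*
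$$\mathbb ER(\hat\theta)-R^*\lesssim\frac{LD^2\kappa}T+\sigma D\sqrt{\frac\kappa T}.$$
*For $T\ge N/\omega+H$ this is $O(LD^2/N+\sigma D/\sqrt N)$.*

*(b) On any connected graph with degrees $d_k$, the lazy Metropolis edge weights $W(k,l)=1/(2\max\{d_k,d_l\})$ satisfy $N/\omega+H\le2N+12m^2$.*

*(c) Suppose $W$ is lazy and $W^t(j,j)$ is independent of $j$ for every $t$. Then there is a problem with $R^*=0$ on which all step sizes $\eta_{t,k}\le2/L$ and all weights $w$ give $\mathbb ER(\hat\theta_w)\gtrsim LD^2\kappa/T$.*

Part (c) covers lazy vertex-transitive networks. On these, a common constant step size with uniform averaging is optimal in the noiseless case.

**Table 1.** Rounds needed for risk $O(1/N)$ when $R^*=0$, with lazy Metropolis weights and fixed $L,D$.

| Network | [ZL] | This paper |
|---|---|---|
| Ring | $O(Nm^2)$ | $\Theta(N+m^2)$ |
| Two-dimensional torus | $O(Nm)$ | $\Theta(N+m\log m)$ |
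| Three-dimensional torus | $O(Nm^{2/3})$ | $\Theta(N)$ |
| Any connected graph | $O(N/(1-\lambda))$ | $O(N+m^2)$ |
| Any connected graph, $n\ge m$ | $O(N/(1-\lambda))$ | $\Theta(N)$ |

*Remark* 5.6 (Comparison). By (5.1), $N/\omega+H\le5N/(1-\lambda)$. Our round complexity therefore never exceeds the order of that in [ZL, Remark 4.9]. With noise, the parenthesis in (5.2) is at most of order $\frac1m+\frac TN+\frac{L\eta}{(1-\lambda)^2}$. For fixed $L$ and $\sigma$, this recovers the general bound in that remark with its term $\eta$ reduced to $\eta/m$.

The risk bound in [ZL, Theorem 4.8] is stated for the last iterate. Its proof uses the inequality $R_S(\bar\theta^T)\le\frac1T\sum_{t<T}R_S(\bar\theta^t)$, where $R_S=\frac1m\sum_jR_{S_j}$. This can fail for stochastic gradients. For $m=1$, $\ell=(\theta-z)^2/2$, standard normal $z$ and $2/n<\eta<1$, the expected training error increases with $t$. We therefore give a separate argument for the last iterate.

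**Theorem 5.7** (Last iterate). *Let $W$ be symmetric and lazy, and put*
$$\kappa_+=\log(T+1)+\frac1n\sum_{t<T}\max_jW^t(j,j).$$
*For a constant step size with $0<16L\eta\kappa_+\le1$,*
$$\mathbb ER(\bar\theta^T)-R^*\lesssim\frac{D^2}{\eta T}+L\eta\kappa_+R^* .$$
*If $T\ge N\log(2N)+m/(1-\lambda)$, a suitable $\eta$ gives excess risk $O(LD^2/N+D\sqrt{LR^*/N})$.*

## 6. Conclusions

We sharpened the stability theorem of [ZL] and showed that the low-noise risk of D-SGD is governed by the number of distinct examples seen by a random walker. On lazy symmetric networks, the topology contributes only an additive term to the number of rounds.

Several questions remain. Our lower bound matches the low-noise term only, and it covers step sizes up to a constant multiple of $W_t(k,k)/L$. The optimal schedule on an irregular network uses knowledge of the mixing matrices, and a local rule would be preferable. Our risk bounds also rely on a common data distribution. Finally, we do not know whether the logarithm in Theorem 5.7 is necessary.

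## A. Proofs on Stability and Generalization

We use two standard facts about a nonnegative, convex and $L$-smooth function $f$:
$$\|\nabla f(x)\|^2\le2Lf(x),\qquad\|\nabla f(x)-\nabla f(y)\|^2\le L\langle x-y,\nabla f(x)-\nabla f(y)\rangle .\tag{A.1}$$
Let $\mathbb E_t$ denote expectation conditional on all examples, their copies, and the indices of rounds before $t$. The iterates are square integrable because $\sigma<\infty$ and gradients grow at most linearly.

*Proof of Lemma 3.3.* The first inequality follows from the convexity of $R$. Smoothness and (A.1) give
$$f(y)\le f(x)+\sqrt{2Lf(x)}\,\|y-x\|+\tfrac L2\|y-x\|^2=\big(\sqrt{f(x)}+\sqrt{L/2}\,\|y-x\|\big)^2 .$$
Take $f=\ell(\cdot;z_{ij})$, $x=\theta_j^t$ and $y=\theta_j^{t,ij}$. The point $y$ is independent of $z_{ij}$ and has the same law as $x$, so $\mathbb Ef(y)=\mathbb ER(\theta_j^t)$. Draw $(t,j)$ from $w$ and $i$ uniformly, and apply Minkowski's inequality. ∎

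The proof does not use that the iterates were trained on $\ell$. The lemma thus remains valid when the same iterates are evaluated with $B$.

## B. Proofs for General Networks

### B.1. Proofs on Stability Analysis

*Proof of Theorem 4.1.* Put $U_k^s=\theta_k^s-\theta_k^{s,ij}$ and
$$\zeta_s=\nabla\ell(\theta_j^s;z_{ij})-\nabla\ell(\theta_j^{s,ij};\tilde z_{ij}).$$
The two gradients have the same law, so $\mathbb E\|\zeta_s\|^2\le4g_{s,ij}^2$.

If $(I_k^s,k)\ne(i,j)$, both runs use the same example at agent $k$. Let $\Gamma$ be the difference of their gradients, and let $c=W_s(k,k)$. By (A.1),
$$\|cU_k^s-\eta_{s,k}\Gamma\|^2\le c^2\|U_k^s\|^2-\eta_{s,k}(2c/L-\eta_{s,k})\|\Gamma\|^2\le c^2\|U_k^s\|^2 .$$
The triangle inequality now gives, in all cases,
$$\|U_k^{s+1}\|\le\sum_lW_s(k,l)\|U_l^s\|+\mathbb 1\{k=j,\ I_j^s=i\}\,\eta_{s,j}\|\zeta_s\| .$$
Iterating from $U^0=0$ yields
$$\Big\|\sum_k\pi_kU_k^t\Big\|\le\frac1n\sum_{s<t}\phi_s\eta_{s,j}\|\zeta_s\|+\sum_{s<t}\phi_s\eta_{s,j}\|\zeta_s\|\Big(\mathbb 1\{I_j^s=i\}-\frac1n\Big).$$
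The first term has $L^2$ norm at most $\frac2n\sum_s\phi_s\eta_{s,j}g_{s,ij}$. The second is a sum of martingale differences, so its second moment is at most $\frac4n\sum_s\phi_s^2\eta_{s,j}^2g_{s,ij}^2$. The bound follows from $(x+y)^2\le2x^2+2y^2$. For doubly stochastic matrices and uniform $\pi$ we have $\phi_s=1/m$, which gives the last claim. ∎

### B.2. Proofs on Convergence Analysis

*Proof of Lemma 4.3.* Let $u_j^t=\theta_j^t-\theta^*$, $c=W_t(j,j)$ and $h=\nabla\ell(\theta_j^t;z_{I_j^t,j})$. If $c>0$, then
$$u_j^{t+1}=\sum_{l\ne j}W_t(j,l)u_l^t+c\,(u_j^t-\eta_{t,j}h/c)$$
is a convex combination. Jensen's inequality and $\eta_{t,j}/c\le a/L$ give
$$\|u_j^{t+1}\|^2\le\sum_lW_t(j,l)\|u_l^t\|^2-2\eta_{t,j}\langle u_j^t,h\rangle+\frac{a\eta_{t,j}}L\|h\|^2 .$$
This also holds if $c=0$, since then $\eta_{t,j}=0$. Convexity gives $\mathbb E\langle u_j^t,h\rangle\ge r_{t,j}-R^*$, and (A.1) gives $\mathbb E\|h\|^2\le2Lr_{t,j}$. Hence
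$$\mathbb E\|u_j^{t+1}\|^2\le\sum_lW_t(j,l)\,\mathbb E\|u_l^t\|^2-2\eta_{t,j}\big((1-a)r_{t,j}-R^*\big).$$
Iterate up to time $\tau$, and use $\|u_l^0\|\le D$ and $\mathbb E\|u_k^\tau\|^2\ge0$. ∎

### B.3. Proofs on Excess Risk Analysis

*Proof of Theorem 4.5(a).* **Step 1: a last-exit identity.** Let $f_{s,j}$ be the probability that the walker started at $(s,j)$ never collects $(i,j)$. It does not depend on $i$. Put $c_{s,j}=W_s(j,j)f_{s,j}$.

The walker started at $(t,k)$ collects $(i,j)$ in round $s<t$ with probability $\Phi_{t,s+1}(k,j)W_s(j,j)/n$. It then continues as an independent walker started at $(s,j)$. Decomposing according to the smallest such $s$ gives
$$\mathbb P\big(\text{the walker from }(t,k)\text{ collects }(i,j)\big)=\frac1n\sum_{s<t}\Phi_{t,s+1}(k,j)\,c_{s,j}.\tag{B.1}$$

Fix $(\tau,k)$ with $\mathcal N_{\tau,k}=\mathcal N_T$. All time indices below lie in $\{0,\dots,\tau-1\}$. Define
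$$\rho_{s,j}=\Phi_{\tau,s+1}(k,j),\qquad K_j(t,s)=\frac1n\Phi_{t,s+1}(j,j)\quad(s<t).$$
First sum (B.1) over $(i,j)$ for the start $(\tau,k)$. Then apply it to the start $(t,j)$. We obtain
$$\sum_{s,j}\rho_{s,j}c_{s,j}=\mathcal N_T,\qquad\sum_{s<t}K_j(t,s)c_{s,j}\le1 .\tag{B.2}$$

**Step 2: the schedule.** Let $\psi_{s,j}=\sum_{t>s}\rho_{t,j}c_{t,j}K_j(t,s)$. Call $(s,j)$ *good* if $\psi_{s,j}\le2\rho_{s,j}$. By (B.2),
$$\sum_{(s,j)\text{ not good}}\rho_{s,j}c_{s,j}\le\frac12\sum_{s,j}\psi_{s,j}c_{s,j}=\frac12\sum_{t,j}\rho_{t,j}c_{t,j}\sum_{s<t}K_j(t,s)c_{s,j}\le\frac{\mathcal N_T}2 .$$
Set $\eta_{s,j}=ac_{s,j}/L$ on good pairs, and set all other step sizes to zero. Then
$$Z:=\sum_{s,j}\rho_{s,j}\eta_{s,j}\ge\frac{a\mathcal N_T}{2L}.$$
Take $w_{s,j}=\rho_{s,j}\eta_{s,j}/Z$, with zero weight from time $\tau$ on. The construction ensures that
$$\sum_{s<t}K_j(t,s)\eta_{s,j}\le\frac aL,\qquad\eta_{s,j}\sum_{t>s}w_{t,j}K_j(t,s)\le\frac{2a}Lw_{s,j}.\tag{B.3}$$
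The second inequality follows from $\psi_{s,j}\le2\rho_{s,j}$ on good pairs. Both of its sides vanish on the other pairs.

**Step 3: the risk.** Let $\bar r=\sum_{t,j}w_{t,j}r_{t,j}$. Lemma 4.3 gives
$$(1-a)\bar r\le R^*+\frac{D^2}{2Z}\le R^*+\frac{LD^2}{a\mathcal N_T}.$$
Apply Theorem 4.1 with $\pi$ concentrated at $j$, so that $\phi_s=nK_j(t,s)$. Each of its two terms is at most
$$\frac{8a}L\sum_{s<t}K_j(t,s)\eta_{s,j}g_{s,ij}^2 .$$
For the first term this uses $\phi_s\eta_{s,j}\le a/L$. For the second it uses the Cauchy–Schwarz inequality and the first part of (B.3). Averaging over $i$ with (3.2), and then using the second part of (B.3), we get
$$\epsilon_{t,j}^2\le32a\sum_{s<t}K_j(t,s)\eta_{s,j}r_{s,j},\qquad\sum_{t,j}w_{t,j}\epsilon_{t,j}^2\le\frac{64a^2}L\,\bar r .$$
Lemma 3.3 now yields
$$\mathbb ER(\hat\theta_w)\le(1+6a)^2\bar r\le\frac{(1+6a)^2}{1-a}\Big(R^*+\frac{LD^2}{a\mathcal N_T}\Big).$$
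For $a\le1/8$ we have $(1+6a)^2/(1-a)\le1+20a\le7/2$, which proves the first bound. The second follows by taking $a=\min\big\{\frac18,\frac12\sqrt{LD^2/(\mathcal N_TR^*)}\big\}$. ∎

*Proof of Theorem 4.5(b).* Let $d=\lfloor2\mathcal N_T\rfloor+1$ and $\beta=D/\sqrt d$. Let $z$ be uniform on $[d]$, and set
$$\ell(\theta;z)=\frac L{2C}\big(\theta(z)-\beta\big)^2 ,$$
where $\theta(z)$ is the $z$-th coordinate. Assumption 3.1 holds with $\theta^*=\beta\mathbf 1$ and $R^*=0$.

Fix a coordinate $y$ and put $u_k^t=1-\theta_k^t(y)/\beta$. Then $u_k^0=1$ and
$$u_k^{t+1}=\sum_{l\ne k}W_t(k,l)u_l^t+\Big(W_t(k,k)-\frac{L\eta_{t,k}}C\mathbb 1\{z_{I_k^t,k}=y\}\Big)u_k^t .$$
The last coefficient is at least $W_t(k,k)\mathbb 1\{z_{I_k^t,k}\ne y\}$.

Let $p_k^t$ be the probability, given the data and the indices, that the walker from $(t,k)$ collects no pair $(i,j)$ with $z_{ij}=y$. Then $p_k^0=1$, and $p_k^t$ satisfies the same recursion with this smaller coefficient. By induction, $u_k^t\ge p_k^t\ge0$.

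The set of collected pairs is independent of the data. A union bound therefore gives
$$\mathbb Eu_k^t\ge\mathbb Ep_k^t\ge1-\mathcal N_{t,k}/d\ge1/2 .$$
Thus $\mathbb E[\beta-\hat\theta_w(y)]\ge\beta/2$ for every $y$. By Jensen's inequality,
$$\mathbb ER(\hat\theta_w)\ge\frac{L\beta^2}{8C}=\frac{LD^2}{8Cd}\ge\frac{LD^2}{8C(2\mathcal N_T+1)}.\qquad∎$$

## C. Proofs for Symmetric Networks

We stack local vectors as the rows of $m\times d$ matrices and use the Frobenius inner product. Write $\|U\|_M^2=\langle U,MU\rangle$ and $Q=I-W^2$.

### C.1. Proofs on Stability Analysis

The following energy estimate is used for both stability and convergence. A related resolvent norm appears in the optimization analysis of Vogels et al. (2022).

**Lemma C.1.** *Let $\eta_t$ be nonincreasing with $0<L\eta_t\le\omega$, and put $s_t=8L\eta_t$. Take either $P_t=s_t(s_tI+Q)^{-1}$ for all $t<T$ or $P_t=I$ for all $t<T$, and set $P_T=P_{T-1}$. Suppose that $U^0$ is deterministic, that $U^t$ is determined before round $t$, and that*
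$$U^{t+1}=WU^t-\eta_t(\Gamma^t+\Xi^t),\qquad\|\Gamma^t\|^2\le L\langle U^t,\Gamma^t\rangle .$$
*If $\gamma_t>0$ and $\sum_{t<T}\gamma_t\le1$, then*
$$\begin{aligned}&\max_{t\le T}\mathbb E\|U^t\|_{P_t}^2+\sum_{t<T}\mathbb E\big[\|U^t\|_{P_tQ}^2+\eta_t\langle U^t,\Gamma^t\rangle\big]\\&\qquad\lesssim\|U^0\|^2+\sum_{t<T}\eta_t^2\,\mathbb E\big[\|\Xi^t\|_{P_t}^2+\|\mathbb E_t\Xi^t\|_{P_t(Q+\gamma_tI)^{-1}}^2\big].\end{aligned}$$

*Proof.* Fix $t$ and one of the eigenvectors $v_l$. Let $\mu$, $q=1-\mu^2$ and $p\in(0,1]$ be the corresponding eigenvalues of $W$, $Q$ and $P_t$. Let $u,y,x\in\mathbb R^d$ be the components of $U^t,\eta_t\Gamma^t,\eta_t\Xi^t$ along $v_l$. Then
$$\begin{aligned}p\|\mu u-y-x\|^2={}&p\|u\|^2-pq\|u\|^2-2\langle u,y\rangle\\&+2(1-p\mu)\langle u,y\rangle-2p\mu\langle u,x\rangle+p\|y+x\|^2 .\end{aligned}$$
We have $1-p\le pq/s_t$ and $(1-\mu)^2=q\frac{1-\mu}{1+\mu}\le q(\frac1\omega-1)$. Since $1-p\mu=(1-p)+p(1-\mu)$, convexity of the square gives
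$$(1-p\mu)^2\le(1-p)+p(1-\mu)^2\le pq\Big(\frac1{s_t}+\frac1\omega-1\Big).$$
Young's inequality yields
$$\begin{aligned}2(1-p\mu)\langle u,y\rangle&\le\tfrac34pq\|u\|^2+\tfrac43\big(\tfrac1{s_t}+\tfrac1\omega-1\big)\|y\|^2,\\p\|y+x\|^2&\le\tfrac43\|y\|^2+4p\|x\|^2,\\-2p\mu\langle u,\mathbb E_tx\rangle&\le\tfrac18p(q+\gamma_t)\|u\|^2+\tfrac{8p}{q+\gamma_t}\|\mathbb E_tx\|^2 .\end{aligned}$$
Sum over the eigenvectors. The terms in $\|y\|^2$ add up to
$$\tfrac43\big(\tfrac1{s_t}+\tfrac1\omega\big)\eta_t^2\|\Gamma^t\|^2\le\tfrac43\big(\tfrac18+1\big)\eta_t\langle U^t,\Gamma^t\rangle=\tfrac32\eta_t\langle U^t,\Gamma^t\rangle .$$
Taking expectations and using $P_{t+1}\preceq P_t$, we find
$$\begin{aligned}&\mathbb E\|U^{t+1}\|_{P_{t+1}}^2+\tfrac18\mathbb E\|U^t\|_{P_tQ}^2+\tfrac12\eta_t\mathbb E\langle U^t,\Gamma^t\rangle\\&\qquad\le\big(1+\tfrac{\gamma_t}8\big)\mathbb E\|U^t\|_{P_t}^2+8\eta_t^2\,\mathbb E\big[\|\Xi^t\|_{P_t}^2+\|\mathbb E_t\Xi^t\|_{P_t(Q+\gamma_tI)^{-1}}^2\big].\end{aligned}$$
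All terms are nonnegative and $\prod_t(1+\gamma_t/8)\le e^{1/8}$, so iteration proves the lemma. ∎

Let $P_t=s_t(s_tI+Q)^{-1}$ and $\gamma\ge1/(2T)$. Expanding in the eigenbasis and separating the term $l=1$ gives
$$P_t(j,j)+\frac1n\big[P_t(Q+\gamma I)^{-1}\big](j,j)\le16\chi(L\eta_t)+\frac1{N\gamma}.\tag{C.1}$$

*Proof of Theorem 5.1.* Fix $(i,j)$, and let $U^t$ and $\zeta_t$ be as in Appendix B.1. Let row $j$ of $\Xi^t$ be $\mathbb 1\{I_j^t=i\}\zeta_t$, and let its other rows be zero. Let $\Gamma^t$ be the matrix of gradient differences between the two runs, minus $\Xi^t$.

Each row of $\Gamma^t$ is either zero or a gradient difference of a single loss. By (A.1), Lemma C.1 applies with $U^0=0$. For every $M\succeq0$,
$$\mathbb E\|\Xi^t\|_M^2\le\frac{4M(j,j)}ng_{t,ij}^2,\qquad\mathbb E\|\mathbb E_t\Xi^t\|_M^2\le\frac{4M(j,j)}{n^2}g_{t,ij}^2 .$$

(a) Let $A=\sum_{t<T}\eta_tg_{t,ij}$. If $A=0$, the two runs coincide almost surely. Otherwise choose $P_t=s_t(s_tI+Q)^{-1}$ and $\gamma_t=\frac1{2T}+\frac{\eta_tg_{t,ij}}{2A}$. Since $P_T\succeq\mathbf 1\mathbf 1^\top/m$, Lemma C.1 and (C.1) give
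$$m\,\mathbb E\|\bar\theta^T-\bar\theta^{T,ij}\|^2\lesssim\frac1n\sum_{t<T}\eta_t^2g_{t,ij}^2\Big(\chi(L\eta_t)+\frac1{N\gamma_t}\Big)\le\frac1n\sum_{t<T}\chi(L\eta_t)\eta_t^2g_{t,ij}^2+\frac{2A^2}{nN}.$$
Divide by $m$ and average over $(i,j)$.

(b) Choose $P_t=I$ and $\gamma_t=1/T$, and let $M=Q+I/T$. Then $M^{-1}(j,j)\le G$, and Lemma C.1 gives
$$\sum_{t<T}\mathbb E\|U^t\|_M^2\lesssim\frac{\eta^2}n\Big(1+\frac Gn\Big)\sum_{t<T}g_{t,ij}^2 .$$
By the Cauchy–Schwarz inequality, $\|U_j^t\|^2\le M^{-1}(j,j)\|U^t\|_M^2$. Use $\frac Gn(1+\frac Gn)\le\kappa^2$ and average over $i$. ∎

### C.2. Proofs on Convergence Analysis

*Proof of Lemma 5.3.* Apply Lemma C.1 with $P_t=s_t(s_tI+Q)^{-1}$, $\gamma_t=1/T$ and rows
$$U_k^t=\theta_k^t-\theta^*,\qquad\Gamma_k^t=\nabla B(\theta_k^t;z_{I_k^t,k}),\qquad\Xi_k^t=\nabla\ell(\theta^*;z_{I_k^t,k}).$$
Its hypothesis follows from (A.1). Convexity gives $\langle U_k^t,\Gamma_k^t\rangle\ge B(\theta_k^t;z_{I_k^t,k})$.

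Since $\nabla R(\theta^*)=0$, the rows of $\Xi^t$ are independent and centered, with second moment $\sigma^2$. The rows of $\mathbb E_t\Xi^t$ are independent and centered, with second moment $\sigma^2/n$. Only diagonal entries therefore contribute to the two weighted norms. By (C.1),
$$\eta mT\,\mathcal B\lesssim mD^2+mT\eta^2\sigma^2\Big(\chi(L\eta)+\frac TN\Big).\qquad∎$$

### C.3. Proofs on Excess Risk Analysis

*Proof of Theorem 5.4.* The hypothesis implies $L\eta\le\omega$. By (A.1), $g_{t,ij}^2\le2\sigma^2+4L\,\mathbb EB(\theta_j^t;z_{ij})$. Apply Lemma 3.3 to $B$ with uniform weights on $t<T$, and then use Theorem 5.1(b):
$$\mathbb ER(\hat\theta)-R^*\le2\mathcal B+\frac L{mT}\sum_{t<T}\sum_j\epsilon_{t,j}^2\lesssim\mathcal B+L\eta^2\kappa^2(\sigma^2+L\mathcal B).$$
Since $L\eta\kappa\le1$, Lemma 5.3 gives the first bound in (5.2). The second follows from $L\eta\kappa^2\le\kappa$ and $\chi(L\eta)+T/N\le1+G/n\le\kappa$. ∎

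*Proof of Corollary 5.5.* (a) Substitute $\eta$ into (5.2). By (5.1), $\kappa/T\le\frac1{\omega T}+\frac1N+\frac H{NT}$, which is at most $2/N$ for $T\ge N/\omega+H$.

(b) We use the shortest-path argument for Metropolis walks (Nonaka et al., 2010). Laziness gives $W\succeq0$, so $\omega\ge1/2$ and $Q\succeq I-W$. Let $x\perp\mathbf 1$ and $j\in[m]$. Some $k$ satisfies $|x_j|\le|x_j-x_k|$.

Every vertex has at most three neighbors on a shortest path from $j$ to $k$, so the degrees along this path sum to at most $3m$. The reciprocals of its edge weights then sum to at most $12m$. By the Cauchy–Schwarz inequality,
$$x_j^2\le12m\,x^\top(I-W)x\le12m\,x^\top Qx .$$
Taking $x=\sum_{l\ge2}v_l(j)v_l/q_l$ gives $\sum_{l\ge2}v_l(j)^2/q_l\le12m$. Hence $H\le12m^2$.

(c) For $q\in[0,1]$,
$$\frac1{q+1/T}\le\sum_{t<T}(1-q)^t\le\frac2{q+1/T}.\tag{C.2}$$
Together with $W\succeq0$ and the equality of return probabilities, this gives
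$$\sum_{t<T}W^t(j,j)\ge\sum_{t<T}W^{2t}(j,j)\ge G\quad\text{for every }j.$$
Consider a walk with transition matrix $W$ started at $k$. By the strong Markov property,
$$G\cdot\mathbb P(j\text{ is among its first }T\text{ positions})\le\sum_{t<2T}W^t(k,j).$$
Summing over $j$ shows that these positions contain at most $2T/G$ distinct agents in expectation. Since $\kappa\le2+G/n$, we obtain
$$\mathcal N_T\le\min\{T,2nT/G\}\le4T/\kappa .$$
Also $G\le T$, so $\kappa\le3T$ and $2\mathcal N_T+1\le11T/\kappa$. Apply Theorem 4.5(b) with $C=4$. ∎

*Entries of Table 1.* On the lazy torus of dimension $\nu\in\{1,2,3\}$ with equal side lengths, the standard return estimate is $W^t(j,j)\asymp\frac1m+(t+1)^{-\nu/2}$. By (C.2), $G$ has order $T/m+\sqrt T$, $T/m+\log(T+1)$ and $T/m+1$, respectively. Parts (a) and (c) reduce the first three rows to solving $T/\kappa\gtrsim N$. The last two rows follow from parts (a) and (b), and from Theorem 4.5(b) with $\mathcal N_T\le T$.

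*Proof of Theorem 5.7.* We view D-SGD as SGD on a penalized objective (Yuan et al., 2016) and compare suffix averages (Shamir and Zhang, 2013). Step sizes of order $1/(L\log T)$ are used for the same purpose by Attia et al. (2025). Put $b=L\eta$ and $\Lambda=\log(T+1)$. Then $16b\Lambda\le1$ and $b\le1/4$.

**Step 1: the training error at each time.** Let $\Theta^t$ have rows $\theta_k^t$, and define
$$F(\Theta)=\eta\sum_kR_{S_k}(\theta_k)+\tfrac12\|\Theta\|_{I-W}^2 .$$
This function is convex and $\frac32$-smooth. The update (3.1) reads $\Theta^{t+1}=\Theta^t-\nabla F(\Theta^t)-\xi_t$ with $\mathbb E_t\xi_t=0$. Put $x_t=\mathbb EF(\Theta^t)$, $x^*=m\eta R^*$ and $V_t=\mathbb E\|\xi_t\|^2$. By (A.1), $V_t\le2bx_t$.

Smoothness gives $\mathbb E\|\nabla F(\Theta^t)\|^2\le4(x_t-x_{t+1})+3V_t$. Let $Y$ be square integrable and determined before round $t$. Expanding $\|\Theta^{t+1}-Y\|^2$ and using convexity, we get
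$$x_t-\mathbb EF(Y)+2(x_{t+1}-x_t)\le\tfrac12\mathbb E\|\Theta^t-Y\|^2-\tfrac12\mathbb E\|\Theta^{t+1}-Y\|^2+2V_t .\tag{C.3}$$

Fix $\tau\le T$, and for $0\le s\le\tau$ define
$$A_s=\frac{\sum_{t=s}^{\tau-1}x_t+2x_\tau}{\tau-s+2}.$$
Sum (C.3) over $s\le t<\tau$ with $Y=\Theta^s$. This gives $(\tau-s+2)(A_s-x_s)\le2\sum_{t=s}^{\tau-1}V_t$, and so
$$A_{s+1}-A_s=\frac{A_s-x_s}{\tau-s+1}\le\frac{2\sum_{t=s}^{\tau-1}V_t}{(\tau-s+1)(\tau-s+2)}.$$
Next sum (C.3) over $t<\tau$ with $Y=\mathbf 1\theta^{*\top}$. Since $x_0-x^*\le mbD^2/2$, we obtain
$$(\tau+2)(A_0-x^*)\le mD^2+2\sum_{t<\tau}V_t .$$
Adding the increments and using $A_\tau=x_\tau$ yields
$$x_\tau\le x^*+\frac{mD^2}{\tau+2}+4b\sum_{t<\tau}\frac{x_t}{\tau-t+1}.$$
We have $\sum_{t<\tau}\frac1{\tau-t+1}\le\Lambda$ and $\sum_{t<\tau}\frac1{(t+2)(\tau-t+1)}\le\frac{2\Lambda}{\tau+3}$. Induction on $\tau$ therefore gives $x_\tau\le(1+8b\Lambda)x^*+2mD^2/(\tau+2)$. With $\bar r_t=\frac1m\sum_jr_{t,j}$, it follows that
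$$\bar r_t\le(1+8b\Lambda)R^*+\frac{2D^2}{\eta(t+2)}\qquad(t\le T).\tag{C.4}$$

**Step 2: stability at time $T$.** Put $p_t=\max_jW^t(j,j)$, $G_+=\sum_{t<T}p_t$ and $M=R^*+D^2/(\eta T)$. Theorem 4.1, the Cauchy–Schwarz inequality and (3.2) give
$$\frac1m\sum_j\epsilon_{T,j}^2\le\frac{16L\eta^2}n\Big(1+\frac{G_+}n\Big)\sum_{s<T}p_{T-1-s}\,\bar r_s .$$
For $s\ge T/2$, (C.4) gives $\bar r_s\lesssim M$. For $s<T/2$ we have $p_{T-1-s}\le2G_+/T$, because $W\succeq0$ makes $p_t$ nonincreasing. Lemma 4.3 with $a=1/2$, averaged over $k$, gives $\sum_{s<T}\bar r_s\le2TM$. The last sum in the display is thus $O(G_+M)$, and
$$\frac Lm\sum_j\epsilon_{T,j}^2\lesssim b^2\kappa_+^2M .$$

**Step 3: the risk.** Apply Lemma 3.3 with uniform weights at time $T$. Since $\bar r_T\lesssim M$ and $b\kappa_+\le1$,
$$\mathbb ER(\bar\theta^T)\le\bar r_T+O(b\kappa_+M).$$
Together with (C.4), this proves the first claim.

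Finally, $p_t\le\frac1m+\lambda^{t/2}$ implies $G_+\le\frac Tm+\frac2{1-\lambda}$. The stated condition on $T$ therefore gives $\kappa_+/T\lesssim1/N$. The second claim follows with $\eta=\min\big\{1/(16L\kappa_+),\,D/\sqrt{LR^*\kappa_+T}\big\}$. ∎
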